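\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{cond}[theorem]{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tf}{\mathrm{F}}
\newcommand{\KE}{K_{\mathrm{E}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Global Convergence of Imitation Learning\\
for Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cai, Hong, Chen, and Wang that the
alternating gradient algorithm for generative adversarial imitation learning
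of linear quadratic regulators converges to a unique saddle point. The proof
uses the fact that the optimality gap of a policy is the squared distance
from its trajectory to the optimal one. This shows that the stepsize ratio
that keeps the iterates stable already forces them to converge. The argument
needs fewer hypotheses than the original, and a single inequality yields both
global convergence and a Q-linear rate that holds from the first iteration.
\end{abstract}

\section{Introduction}

Imitation learning asks for a policy that reproduces the behavior of an
expert whose cost function is unknown. Generative adversarial imitation
learning (GAIL) \citep{ho2016} treats this as a game. The learner lowers its
cost, while an adversary adjusts the cost function to favor the expert. Even
for linear quadratic regulators (LQR), the game is nonconvex in the policy,
and the cost blows up at the boundary of the set of stabilizing policies.

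The main theorem of \citet{cai2019} states that alternating gradient steps
nevertheless converge to the unique saddle point, and bring the squared
proximal gradient below $\varepsilon$ within $O(1/\varepsilon)$ iterations. A
second theorem, under further assumptions, concerns an eventual Q-linear
rate. Their analysis has four stages:
\begin{enumerate}
\item[(i)] an induction that bounds the cost along the solution path, provided
that the ratio of the two stepsizes is small enough,
\item[(ii)] Lipschitz and smoothness constants for the state and action
covariances, obtained from compactness and analyticity,
\item[(iii)] a potential function built from increments of the iterates, whose
decay requires estimates of second differences, a lower bound on the same
ratio, and a condition that reconciles the two bounds, and
\item[(iv)] a local analysis based on the implicit function theorem.
\end{enumerate}

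In this paper, we keep (i) and remove (ii)--(iv). The trajectories of a linear
system form an affine space, and the optimal trajectory is its point of least
norm. The Pythagorean theorem then bounds how much a change of cost function
can enlarge the optimality gap of a policy (Lemma \ref{lm:gap}). The constant
in this bound is, up to a numerical factor, the one that already governs the
stepsize ratio in (i). Consequently, a weighted sum of two optimality gaps
decays at every iteration (Lemma \ref{lm:decay}). This proves the main theorem
under a subset of its hypotheses (Theorem \ref{thm:main}). It also gives a
global Q-linear rate, even when the saddle point lies on the boundary of the
feasible set (Theorem \ref{thm:lin}). Our potential function and contraction
factor differ from those in the second theorem of \citet{cai2019}. We recover
their local recursion in \S\ref{app:local}, where we also show that their
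hypotheses do not force its factor to be less than one.

The closest later work is that of \citet{yang2020}, who prove linear
convergence of alternating gradient steps under a two-sided
Polyak--\L{}ojasiewicz condition and list the present problem as an example.
We borrow the form of their potential function, with the players exchanged.
Their theorem assumes an unconstrained problem with a globally Lipschitz
gradient, and its extension by \citet{kalogiannis2025} assumes smoothness on
compact convex sets. Neither applies directly to the set of stabilizing
policies. Adapting that approach would still require (i), (ii), and the
smoothness of the optimal value \citep{nouiehed2019}, and it would restrict
the stepsize ratio through a smoothness constant rather than as in (i).
Lemma \ref{lm:gap} makes everything but (i) unnecessary. See
\citet{rankawat2026} for a different algorithm in the smooth setting, and
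\citet{zhang2020} and \citet{guan2020} for GAIL in other models. Our estimates
for one policy step follow \citet{fazel2018}, and we prove them in full. We
use no lemma of these papers without proof.

We describe the setting in \S\ref{sec:bg} and the algorithm in
\S\ref{sec:alg}. The results are stated in \S\ref{sec:main} and proved in
\S\ref{sec:proof}. The standard one-step estimates are verified in
\S\ref{app:policy} and \S\ref{app:cost}. Nothing in the proof depends on
\S\ref{app:local}.

\vskip4pt
\noindent\textbf{Notation.}
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_\tf$, the
spectral radius is $\rho(\cdot)$, and $\langle X,Y\rangle=\tr(X^\top Y)$.

\section{Background}\label{sec:bg}

\subsection{Linear Quadratic Regulator}

The state $x_t\in\real^d$ and action $u_t\in\real^k$ obey
$x_{t+1}=Ax_t+Bu_t$. The initial state is random, with
$\Sigma_0=\E[x_0x_0^\top]$ and $\mu=\sigma_{\min}(\Sigma_0)>0$. A policy $K$
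plays $u_t=-Kx_t$, and the stabilizing policies form the open set
$\cK=\{K:\rho(A-BK)<1\}$. For $K\in\cK$, the matrix
$\Sigma_K=\E[\sum_{t\ge0}x_tx_t^\top]\succeq\mu I$ is the unique solution of
\begin{equation}\label{eq:lyap}
\Sigma_K=\Sigma_0+(A-BK)\Sigma_K(A-BK)^\top,
\end{equation}
so it is a rational function of $K$. A cost parameter is a block diagonal
matrix $\theta=\diag(Q,R)\succ0$, and the corresponding cost is
\[
C(K;\theta)=\E\Bigl[\sum_{t\ge0}x_t^\top Qx_t+u_t^\top Ru_t\Bigr]
=\langle V(K),\theta\rangle,\qquad
V(K)=\diag(\Sigma_K,K\Sigma_KK^\top).
\]
We rely on two textbook facts \citep{anderson2007}. First, if
$\cK\ne\emptyset$, there is a policy $K^*(\theta)\in\cK$ that minimizes the
total cost among all action sequences, from every initial state. Second, if
$X\succ0$ and $X-TXT^\top\succ0$, then $\rho(T)<1$ (Lyapunov's criterion). The
optimality gap of $K$ is
\[
g(K,\theta)=C(K;\theta)-C\bigl(K^*(\theta);\theta\bigr)\ge0.
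\]

\subsection{Imitation Learning}

The candidate cost parameters form a closed convex set $\Theta$, on which
\[
\alpha_QI\preceq Q\preceq\beta_QI,\qquad \alpha_RI\preceq R\preceq\beta_RI
\]
for positive constants $\alpha_Q,\alpha_R,\beta_Q,\beta_R$. The expert plays
$\KE=K^*(\tilde\theta)$ for an unknown $\tilde\theta\in\Theta$. GAIL measures a
policy by its largest excess cost over the expert, with a penalty
$\psi(\theta)$ on the cost parameter. The regularizer $\psi$ is
$\gamma$-strongly convex and $\nu$-smooth, where $0<\gamma\le\nu$.

\section{Algorithm}\label{sec:alg}

\subsection{Minimax Formulation}

The problem is
\[
\min_{K\in\cK}\max_{\theta\in\Theta}m(K,\theta),\qquad
m(K,\theta)=C(K;\theta)-C(\KE;\theta)-\psi(\theta).
\]
A pair $(K,\theta)$ is a saddle point if $K$ minimizes $m(\cdot,\theta)$ over
$\cK$ and $\theta$ maximizes $m(K,\cdot)$ over $\Theta$. Let
$m^*(\theta)=\min_{K\in\cK}m(K,\theta)$, so that
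$m(K,\theta)=m^*(\theta)+g(K,\theta)$. As a minimum of continuous
$\gamma$-strongly concave functions, $m^*$ is upper semicontinuous and
$\gamma$-strongly concave. Hence it has a unique maximizer $\theta^*$ on the
compact set $\Theta$, and
\begin{equation}\label{eq:growth}
m^*(\theta^*)-m^*(\theta)\ge\frac\gamma2\|\theta-\theta^*\|_\tf^2
\qquad\text{for all }\theta\in\Theta.
\end{equation}
We set $K^*=K^*(\theta^*)$. That $(K^*,\theta^*)$ is a saddle point will be
part of the conclusion.

\subsection{Gradient Algorithm}

Starting from $K_0\in\cK$ and $\theta_0\in\Theta$, with stepsizes
$\eta,\lambda>0$, the algorithm iterates
\begin{align}
K_{i+1}&=K_i-\eta\,\nabla_KC(K_i;\theta_i),\label{eq:pg}\\
\theta_{i+1}&=\Pi_\Theta\bigl[\theta_i+\lambda\,\nabla_\theta
m(K_{i+1},\theta_i)\bigr],\label{eq:cg}
\end{align}
where $\Pi_\Theta$ is the projection onto $\Theta$ in the Frobenius norm and
$\nabla_\theta m(K,\theta)=V(K)-V(\KE)-\nabla\psi(\theta)$.

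\section{Main Results}\label{sec:main}

We use the constants of \citet{cai2019}, namely
$\alpha=\min\{\alpha_Q,\alpha_R\}$ and
\begin{gather*}
M=\beta_Q\tr(\Sigma_{K_0})+\beta_R\tr(K_0\Sigma_{K_0}K_0^\top),\\
F=\max\Bigl\{\|\Sigma_{\KE}\|_\tf+\sup_\Theta\|\nabla_Q\psi\|_\tf,\;
\|\KE\Sigma_{\KE}\KE^\top\|_\tf+\sup_\Theta\|\nabla_R\psi\|_\tf\Bigr\},\\
D=\alpha F+2M,\qquad \kappa_1=\beta_R+D\|B\|^2/\mu,\qquad
\kappa_2=1+\sqrt{D/(\mu\alpha_Q)}.
\end{gather*}
For every $\theta\in\Theta$, they satisfy
\begin{equation}\label{eq:M}
\alpha_Q\mu\le C\bigl(K^*(\theta);\theta\bigr)\le C(K_0;\theta)\le M\le D/2.
\end{equation}

\subsection{Stability Guarantee}

The first condition is the stability condition of \citet[\S4.1]{cai2019},
with one redundant bound on $\eta$ omitted.

\begin{cond}\label{con:stab}
The stepsizes satisfy
\[
\eta\le\min\biggl\{
\frac{\alpha_Q^3\mu^{5/2}}{16\kappa_1^{1/2}\kappa_2\|B\|D^{7/2}},\;
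\frac{\alpha_Q}{32\kappa_1D}\biggr\},\qquad
\frac\lambda\eta\le\frac{\alpha_Q\alpha_R\alpha^2\mu^2}{2MD}.
\]
\end{cond}

Let $r=\eta\alpha_Q\alpha_R\mu^2/M$. By \eqref{eq:M} and
$\kappa_1\ge\alpha_R$, Condition \ref{con:stab} gives
\begin{equation}\label{eq:r}
r\le\eta\alpha_R\mu\le1/64,\qquad \lambda D/\alpha^2\le r/2.
\end{equation}

\begin{lemma}\label{lm:stab}
Under Condition \ref{con:stab}, every $K_i$ is stabilizing and
$C(K_i;\theta_i)\le D$.
\end{lemma}
\begin{proof}
The proof is in \S\ref{sec:pstab}.
\end{proof}

\subsection{Global Convergence}

Stationarity is measured by the proximal gradient\footnote{The definition in
\citet{cai2019} is printed with a minus sign inside the projection. Since
$\theta$ ascends, the plus sign is the one that characterizes saddle points,
and it is the one their proof uses. If $\theta^*$ is interior, the two
versions have the same norm near the saddle point.}
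\[
L(K,\theta)=\Bigl(\nabla_Km(K,\theta),\;
\theta-\Pi_\Theta\bigl[\theta+\nabla_\theta m(K,\theta)\bigr]\Bigr),
\]
and we write
$\Gamma(\varepsilon)=\min\{i:\|L(K_i,\theta_i)\|_\tf^2\le\varepsilon\}$. Only
one more condition is needed.

\begin{cond}\label{con:lam}
The stepsize in \eqref{eq:cg} satisfies $\lambda\le1/(3\nu)$.
\end{cond}

\begin{theorem}\label{thm:main}
Under Conditions \ref{con:stab} and \ref{con:lam}, $(K^*,\theta^*)$ is the
only saddle point of $m$ and the only zero of $L$. Moreover,
$(K_i,\theta_i)\to(K^*,\theta^*)$, $\|L(K_i,\theta_i)\|_\tf\to0$, and
$\Gamma(\varepsilon)\le\zeta/\varepsilon$ for all $\varepsilon>0$, where the
constant $\zeta$ is given in \eqref{eq:zeta}.
\end{theorem}
\begin{proof}
The proof is in \S\ref{sec:pglobal}.
\end{proof}

Theorem \ref{thm:main} contains the main theorem of \citet[\S4.2]{cai2019}.
Indeed, let $\tau_V$ and $\nu_V$ be their Lipschitz and smoothness constants
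for $V$, and let $\sigma_\theta=\max_\Theta\|\theta\|_\tf$. They assume
Condition \ref{con:stab} and $\lambda\le1/(100(\tau_V+\nu))$, which implies
Condition \ref{con:lam}. They also assume four further upper bounds on the
stepsizes, together with
\begin{equation}\label{eq:extra}
\frac\eta\lambda<\frac{\gamma}{7\nu_V\sigma_\theta},\qquad
\alpha_Q\alpha_R\alpha^2\gamma\ge14\sigma_\theta\nu_VMD.
\end{equation}
We use none of these. In particular, admissible stepsizes exist for every
instance of the problem.

\subsection{Q-Linear Convergence}

Write $g_i=g(K_i,\theta_i)$. Our potential function is
\begin{equation}\label{eq:W}
W_i=m^*(\theta^*)-m^*(\theta_i)+(1-2r)g_i\ge0,
\end{equation}
and its rate of decay is $\omega=\min\{r,\lambda\gamma\}/4\in(0,1)$.

\begin{theorem}\label{thm:lin}
Under Conditions \ref{con:stab} and \ref{con:lam}, for all $i\ge0$ we have
$W_{i+1}\le(1-\omega)W_i$ and
\begin{gather*}
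\gamma\|\theta_i-\theta^*\|_\tf^2+\alpha_R\mu\|K_i-K^*(\theta_i)\|_\tf^2
\le2W_i,\\
\|K_{i+1}-K^*\|_\tf^2\le\frac{W_i}{\omega\alpha_R\mu},\qquad
\|L(K_{i+1},\theta_{i+1})\|_\tf^2\le\frac{12W_i}{\min\{\eta,\lambda\}}.
\end{gather*}
In particular, $\Gamma(\varepsilon)=O(\log(1/\varepsilon))$ as
$\varepsilon\to0$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{sec:plin}.
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Proof of Stability Guarantee}\label{sec:pstab}

We need two facts about a fixed cost parameter. Up to constants, both come
from \citet{fazel2018}. They are proved in \S\ref{app:policy}.

\begin{lemma}[Growth and Gradient Domination]\label{lm:geo}
For $K\in\cK$ and $\theta\in\Theta$,
\[
\alpha_R\mu\|K-K^*(\theta)\|_\tf^2\le g(K,\theta)
\le\frac{\eta}{4r}\|\nabla_KC(K;\theta)\|_\tf^2.
\]
\end{lemma}

\begin{lemma}[Policy Step]\label{lm:pol}
Assume Condition \ref{con:stab}, and let $K\in\cK$ and $\theta\in\Theta$
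satisfy $C(K;\theta)\le D$. Then $K'=K-\eta\nabla_KC(K;\theta)$ is stabilizing
and
\[
C(K;\theta)-C(K';\theta)\ge\tfrac23\eta\,\|\nabla_KC(K;\theta)\|_\tf^2
\ge\tfrac83r\,g(K,\theta).
\]
\end{lemma}

The following induction is a condensed form of the one in \citet{cai2019}.

\begin{proof}[Proof of Lemma \ref{lm:stab}]
The case $i=0$ is \eqref{eq:M}. Suppose that $K_i\in\cK$ and
$C(K_i;\theta_i)\le D$. By Lemma \ref{lm:pol} and
$g_i\ge C(K_i;\theta_i)-M$, we have $K_{i+1}\in\cK$ and
\[
C(K_{i+1};\theta_i)\le\bigl(1-\tfrac83r\bigr)D+\tfrac83rM\le D-\tfrac43rD.
\]
Hence $\|V(K_{i+1})\|_\tf\le\tr V(K_{i+1})\le D/\alpha$. Since the projection
is nonexpansive,
\[
\|\theta_{i+1}-\theta_i\|_\tf\le\lambda(D/\alpha+\sqrt2F)
\le(1+\sqrt2)\lambda D/\alpha.
\]
By \eqref{eq:r}, the update of the cost parameter raises the cost by
\[
\langle V(K_{i+1}),\theta_{i+1}-\theta_i\rangle
\le\tfrac{1+\sqrt2}{2}\,rD<\tfrac43rD.
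\]
Thus $C(K_{i+1};\theta_{i+1})\le D$.
\end{proof}

\subsection{Proof of Global Convergence}\label{sec:pglobal}

The next lemma is the key step. It combines the classical view of LQR as a
minimum norm problem \citep{luenberger1969} with a comparison of minimizers
that is familiar in perturbation analysis \citep{bonnans2000}.

\begin{lemma}[Change of Optimality Gap]\label{lm:gap}
If $K\in\cK$, $\theta,\theta'\in\Theta$, and $C(K;\theta')\le D$, then
\[
g(K,\theta')-g(K,\theta)\le
\sqrt{\frac{5D}{2\alpha^2}\,g(K,\theta')}\cdot\|\theta'-\theta\|_\tf.
\]
\end{lemma}
\begin{proof}
Let $z=(x_t,u_t)_{t\ge0}$ and $z'$ be the trajectories of $K$ and
$K^*(\theta')$ from the same $x_0$. For symmetric $X$, write
$[y,w]_X=\E\sum_ty_t^\top Xw_t$, and let $|y|^2=[y,y]_{\theta'}$. For every
real $s$, the sequence $z'+s(z-z')$ starts at $x_0$ and obeys the dynamics,
so its cost $|z'+s(z-z')|^2$ is smallest at $s=0$. Hence
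$[z',z-z']_{\theta'}=0$, which gives
\[
|z-z'|^2=|z|^2-|z'|^2=g(K,\theta'),\qquad
|z+z'|^2=|z|^2+3|z'|^2\le D+3M\le5D/2.
\]
Now $g(K,\theta')=[z-z',z+z']_{\theta'}$, whereas
$g(K,\theta)\ge[z,z]_\theta-[z',z']_\theta=[z-z',z+z']_\theta$. Subtracting,
and using the Cauchy--Schwarz inequality with $\theta'\succeq\alpha I$, we get
\[
g(K,\theta')-g(K,\theta)\le[z-z',z+z']_{\theta'-\theta}
\le\alpha^{-1}\|\theta'-\theta\|_\tf\cdot|z-z'|\cdot|z+z'|.\qedhere
\]
\end{proof}

We denote the progress of the two players at iteration $i$ by
\[
p_i=m(K_i,\theta_i)-m(K_{i+1},\theta_i),\qquad
q_i=m(K_{i+1},\theta_{i+1})-m(K_{i+1},\theta_i).
\]
Lemmas \ref{lm:stab} and \ref{lm:pol} give
\begin{equation}\label{eq:p}
p_i\ge\tfrac23\eta\,\|\nabla_Km(K_i,\theta_i)\|_\tf^2\ge\tfrac83rg_i.
\end{equation}
The corresponding bounds for $q_i$ are the usual ones for a projected gradient
step \citep{nesterov2013,karimi2016}. They are proved in \S\ref{app:cost}.

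\begin{lemma}[Cost Step]\label{lm:cost}
Under Conditions \ref{con:stab} and \ref{con:lam}, for all $i\ge0$,
\begin{enumerate}
\item[(a)] $\|\theta_{i+1}-\theta_i\|_\tf^2\le\frac65\lambda q_i$,
\item[(b)] $m(K_{i+1},\theta^*)-m(K_{i+1},\theta_i)\le q_i/(\lambda\gamma)$,
\item[(c)] $\|\theta_{i+1}-\Pi_\Theta[\theta_{i+1}
+\nabla_\theta m(K_{i+1},\theta_{i+1})]\|_\tf^2\le3q_i/\lambda$.
\end{enumerate}
\end{lemma}

Both theorems follow from the next inequality.

\begin{lemma}[Decay of Potential Function]\label{lm:decay}
Under Conditions \ref{con:stab} and \ref{con:lam}, for all $i\ge0$,
\begin{equation}\label{eq:decay}
W_i-W_{i+1}\ge\frac{p_i+q_i}{4}\ge\omega\bigl(W_i+g(K_{i+1},\theta^*)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lm:stab}, we may apply Lemma \ref{lm:gap} to
$(K_{i+1},\theta_i,\theta_{i+1})$. Since $g(K_{i+1},\theta_i)=g_i-p_i$,
Lemma \ref{lm:cost}(a), \eqref{eq:r}, and $\sqrt{xy}\le x+y/4$ give
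\[
g_{i+1}-g_i+p_i\le\sqrt{rg_{i+1}\cdot\tfrac32q_i}\le rg_{i+1}+\tfrac38q_i.
\]
As $rg_i\le\frac38p_i$ by \eqref{eq:p}, it follows that
$(1-r)(g_{i+1}-g_i)\le-\frac58p_i+\frac38q_i$. We can rewrite \eqref{eq:W} as
$W_i=m^*(\theta^*)-m(K_i,\theta_i)+2(1-r)g_i$, and therefore
\[
W_{i+1}-W_i=p_i-q_i+2(1-r)(g_{i+1}-g_i)\le-\tfrac14(p_i+q_i).
\]
For the second inequality, Lemma \ref{lm:cost}(b) and $p_i\ge0$ give
\[
m^*(\theta^*)+g(K_{i+1},\theta^*)=m(K_{i+1},\theta^*)
\le m^*(\theta_i)+g_i+\frac{q_i}{\lambda\gamma}.
\]
Hence $W_i+g(K_{i+1},\theta^*)\le2g_i+q_i/(\lambda\gamma)
\le p_i/r+q_i/(\lambda\gamma)\le(p_i+q_i)/(4\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:p} and Lemma \ref{lm:cost}(c),
\begin{equation}\label{eq:L}
\|L(K_{i+1},\theta_{i+1})\|_\tf^2\le
\frac{3(p_{i+1}+q_i)}{\min\{\eta,\lambda\}}.
\end{equation}
Summing \eqref{eq:decay} gives $\sum_i(p_i+q_i)\le4W_0$, so
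\begin{equation}\label{eq:zeta}
\sum_{i\ge0}\|L(K_i,\theta_i)\|_\tf^2\le
\zeta:=\|L(K_0,\theta_0)\|_\tf^2+\frac{12W_0}{\min\{\eta,\lambda\}}.
\end{equation}
Thus $L(K_i,\theta_i)\to0$. The first $\Gamma(\varepsilon)$ terms of the series
exceed $\varepsilon$, so $\Gamma(\varepsilon)\le\zeta/\varepsilon$.

Since $p_i+q_i\to0$, \eqref{eq:decay} also shows that $W_i\to0$ and
$g(K_{i+1},\theta^*)\to0$. By \eqref{eq:growth} and Lemma \ref{lm:geo}, we
obtain $(K_i,\theta_i)\to(K^*,\theta^*)$, and $L(K^*,\theta^*)=0$ by
continuity.

Finally, the zeros of $L$ are exactly the saddle points, by gradient
domination in $K$ and concavity in $\theta$. Any saddle point $(K,\theta)$
satisfies $m^*(\theta)=m(K,\theta)\ge m(K,\theta^*)\ge m^*(\theta^*)$. This
forces $\theta=\theta^*$, and then $K=K^*$ by Lemma \ref{lm:geo}.
\end{proof}

\subsection{Proof of Q-Linear Convergence}\label{sec:plin}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
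From \eqref{eq:decay} we read off $W_{i+1}\le(1-\omega)W_i$ and
$g(K_{i+1},\theta^*)\le W_i/\omega$. The two bounds on distances then follow
from \eqref{eq:growth}, Lemma \ref{lm:geo}, and $1-2r\ge1/2$. The bound on $L$
follows from \eqref{eq:L} and $p_{i+1}+q_i\le4(W_i-W_{i+2})\le4W_i$.
\end{proof}

\appendix

\section{Proof of Lemmas \ref{lm:geo} and \ref{lm:pol}}\label{app:policy}

Fix $K\in\cK$ and $\theta\in\Theta$, and write $T=A-BK$, $\Sigma=\Sigma_K$,
and $G=\nabla_KC(K;\theta)$. Let $P\succeq0$ solve $P=Q+K^\top RK+T^\top PT$,
so that $C(K;\theta)=\langle\Sigma_0,P\rangle$. Set $H=R+B^\top PB$ and
$E=HK-B^\top PA$. For $u=-Kx-v$, expanding gives
\begin{equation}\label{eq:bell}
x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+2v^\top Ex+v^\top Hv.
\end{equation}
Summing along the trajectory of $K'=K+\Delta\in\cK$, with $v=\Delta x$, we get
\begin{equation}\label{eq:diff}
C(K';\theta)-C(K;\theta)=
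\langle\Sigma_{K'},\,\Delta^\top E+E^\top\Delta+\Delta^\top H\Delta\rangle.
\end{equation}
In particular, $G=2E\Sigma$.

\begin{proof}[Proof of Lemma \ref{lm:geo}]
At the base point $K^*(\theta)$ we have $G=0$, hence $E=0$. The lower bound is
then \eqref{eq:diff} with $\Sigma_{K'}\succeq\mu I$ and $H\succeq\alpha_RI$.
For the upper bound, take the base point $K$ and $K'=K^*(\theta)$. Completing
the square gives
$\Delta^\top E+E^\top\Delta+\Delta^\top H\Delta\succeq-E^\top H^{-1}E$. Since
$\|\Sigma_{K'}\|\le M/\alpha_Q$ by \eqref{eq:M},
\[
g(K,\theta)\le\frac{M}{\alpha_Q\alpha_R}\|E\|_\tf^2
\le\frac{M}{4\alpha_Q\alpha_R\mu^2}\|G\|_\tf^2
=\frac{\eta}{4r}\|G\|_\tf^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:pol}]
Let $S=D/\alpha_Q\ge2\mu$. From $C(K;\theta)\le D$ and \eqref{eq:lyap} we get
\[
\|\Sigma\|\le S,\qquad \|P\|\le D/\mu,\qquad \|H\|\le\kappa_1,\qquad
\|T\|\le\sqrt{S/\mu}=\kappa_2-1.
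\]
The quadratic form \eqref{eq:bell} is nonnegative in $(x,v)$, so
$\|E\|^2\le\|P\|\|H\|$ and $\|G\|\le2S\sqrt{\kappa_1D/\mu}$. For $T'=A-BK'$,
the first bound on $\eta$ now gives
$\|T'-T\|\le\mu^2/(8\kappa_2S^2)\le1$. Hence
\[
\|T'\Sigma T'^\top-T\Sigma T^\top\|\le2\kappa_2S\|T'-T\|\le\xi\mu,\qquad
\text{where }\xi=\frac{\mu}{4S}\le\frac18.
\]
By \eqref{eq:lyap},
$(1-\xi)\Sigma_0\preceq\Sigma-T'\Sigma T'^\top\preceq(1+\xi)\Sigma_0$, so
$K'\in\cK$ by Lyapunov's criterion. Multiplying by $(T')^t$ on the left and its
transpose on the right, and summing over $t\ge0$, we obtain
$(1-\xi)\Sigma_{K'}\preceq\Sigma\preceq(1+\xi)\Sigma_{K'}$. Thus
\[
\|\Sigma_{K'}\|\le8S/7,\qquad
\|\Sigma_{K'}-\Sigma\|\le\xi\|\Sigma_{K'}\|\le2\mu/7.
\]
We have $2E\Sigma_{K'}=G+G\Sigma^{-1}(\Sigma_{K'}-\Sigma)$, and the second
bound on $\eta$ reads $\eta\kappa_1S\le1/32$. So \eqref{eq:diff} with
$\Delta=-\eta G$ yields
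\[
C(K;\theta)-C(K';\theta)
=\eta\langle G,2E\Sigma_{K'}\rangle-\eta^2\langle G,HG\Sigma_{K'}\rangle
\ge\bigl(1-\tfrac27-\tfrac1{28}\bigr)\eta\|G\|_\tf^2
\ge\tfrac23\eta\|G\|_\tf^2.
\]
The remaining inequality is Lemma \ref{lm:geo}.
\end{proof}

\section{Proof of Lemma \ref{lm:cost}}\label{app:cost}

\begin{proof}
Let $f=m(K_{i+1},\cdot)$ and $\delta=\theta_{i+1}-\theta_i$. By the smoothness
of $\psi$ and Condition \ref{con:lam},
\begin{equation}\label{eq:asc}
q_i\ge\langle\nabla f(\theta_i),\delta\rangle-\|\delta\|_\tf^2/(6\lambda).
\end{equation}
By \eqref{eq:cg}, $N=\nabla f(\theta_i)-\delta/\lambda$ lies in the normal cone
of $\Theta$ at $\theta_{i+1}$. Hence $\langle N,\delta\rangle\ge0$, which with
\eqref{eq:asc} proves (a). Also $\theta_{i+1}=\Pi_\Theta[\theta_{i+1}+N]$, so
the norm in (c) is at most
\[
\|\nabla f(\theta_{i+1})-N\|_\tf\le(\nu+1/\lambda)\|\delta\|_\tf
\le4\|\delta\|_\tf/(3\lambda),
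\]
and (c) follows from (a). For (b), note that $\theta_{i+1}$ maximizes
$\langle\nabla f(\theta_i),\theta-\theta_i\rangle
-\|\theta-\theta_i\|_\tf^2/(2\lambda)$ over $\Theta$, and that the maximum is at
most $q_i$ by \eqref{eq:asc}. Since $\lambda\gamma\le1$, we may test with
$\theta=\theta_i+\lambda\gamma(\theta^*-\theta_i)$. By strong concavity,
\[
q_i\ge\lambda\gamma\Bigl(\langle\nabla f(\theta_i),\theta^*-\theta_i\rangle
-\frac\gamma2\|\theta^*-\theta_i\|_\tf^2\Bigr)
\ge\lambda\gamma\bigl(f(\theta^*)-f(\theta_i)\bigr).\qedhere
\]
\end{proof}

\section{Comparison with the Original Local Rate}\label{app:local}

In the setting of \citet[\S4.3]{cai2019}, $\theta^*$ is interior and the
Riccati equation has a nonsingular Jacobian there. Near the saddle point, $V$
is $\tau_V$-Lipschitz, $K^*(\cdot)$ is $\tau_{K^*}$-Lipschitz, and $m^*$ is
$\nu_{m^*}$-smooth. The stepsizes obey two more upper bounds, one of which is
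$\lambda\le2/(\gamma+\nu_{m^*})$. With $a=\gamma/(3\tau_{K^*}\nu_{m^*})$, let
\begin{gather*}
Z_i=\|\theta_i-\theta^*\|_\tf+a\|K_i-K^*(\theta_i)\|_\tf,\\
\upsilon=\max\bigl\{1-\lambda\gamma+a\lambda\nu_{m^*}\tau_{K^*},\;
(1-\eta\alpha_R\mu)(1+\lambda\tau_V/a+\lambda\tau_V\tau_{K^*})\bigr\}.
\end{gather*}
Their second theorem asserts that $Z_{i+1}\le\upsilon Z_i$ for large $i$ and
that $\upsilon<1$. We verify the first assertion and show that the second can
fail. In either case, Theorem \ref{thm:lin} gives
$Z_i=O((1-\omega)^{i/2})$.

\subsection{The Local Recursion}

We follow their argument. By \eqref{eq:diff}, the Hessian of
$C(\cdot;\theta^*)$ at $K^*$ is the form
$\Delta\mapsto2\langle\Delta,H\Delta\Sigma_{K^*}\rangle$. Its eigenvalues lie
between $2\alpha_R\mu$ and $2\kappa_1D/\alpha_Q\le1/(16\eta)$. Near the saddle
point they stay in $[\alpha_R\mu,1/\eta]$, so by Theorem \ref{thm:main}, for
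large $i$,
\[
e_i:=\|K_{i+1}-K^*(\theta_i)\|_\tf
\le(1-\eta\alpha_R\mu)\|K_i-K^*(\theta_i)\|_\tf.
\]
The map $\theta\mapsto\theta+\lambda\nabla m^*(\theta)$ fixes $\theta^*$ and is
$(1-\lambda\gamma)$-Lipschitz near it, because
$\lambda\le2/(\gamma+\nu_{m^*})$. The gradient in \eqref{eq:cg} differs from
$\nabla m^*(\theta_i)=\nabla_\theta m(K^*(\theta_i),\theta_i)$ by at most
$\tau_Ve_i$. Hence
\begin{align*}
\|\theta_{i+1}-\theta^*\|_\tf
&\le(1-\lambda\gamma)\|\theta_i-\theta^*\|_\tf+\lambda\tau_Ve_i,\\
\|K_{i+1}-K^*(\theta_{i+1})\|_\tf
&\le e_i+\lambda\tau_{K^*}
\bigl(\nu_{m^*}\|\theta_i-\theta^*\|_\tf+\tau_Ve_i\bigr).
\end{align*}
Adding $a$ times the second line to the first gives $Z_{i+1}\le\upsilon Z_i$.

\subsection{The Factor Can Exceed One}

The original derivation of $\upsilon<1$ makes $\tau_{K^*}$ small by shrinking
the neighborhood of $\theta^*$. However, $\tau_{K^*}$ is at least the norm of
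the derivative of $K^*(\cdot)$ at $\theta^*$.

For a counterexample, take $d=k=1$, $A=1/2$, $B=\Sigma_0=1$, $K_0=0$,
$\tilde\theta=I$, $\alpha_Q=\alpha_R=1/2$, and $\beta_Q=\beta_R=3/2$. For
$\gamma\ge2$ and $n\ge1$, let
\[
\Theta=\{\theta:\|\theta-I\|_\tf\le1/\gamma\},\qquad
\psi(\theta)=\frac\gamma2\|\theta-I\|_\tf^2
+\sqrt{\|\theta-I\|_\tf^2+n^{-2}}.
\]
The saddle point is $(\KE,I)$, and $I$ is interior. The Riccati equation
$P-Q-A^2PR/(P+R)=0$ has Jacobian $Y=1-A^2R^2/(P+R)^2>0$. Since
$K^*(\theta)=AP/(P+R)$ and $\partial P/\partial Q=1/Y$, any valid
$\tau_{K^*}$ is bounded below by a positive absolute constant. Since
$m^*+\psi$ is concave, any valid $\nu_{m^*}$ is at least $\gamma+n$, the
curvature of $\psi$ at $I$.

We have $\|\nabla\psi\|_\tf\le2$ on $\Theta$, so $D$ and $\sigma_\theta$ are
bounded uniformly in $\gamma$ and $n$. The constants $\tau_V,\nu_V>0$ refer to
the set $\{K:\Sigma_K\le D/\alpha_Q\}$, so they can be fixed independently of
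$\gamma$ and $n$. Fix a ratio $\lambda/\eta$ that Condition \ref{con:stab}
permits for all $\gamma$ and $n$. Next, fix $\gamma$ so large that
\eqref{eq:extra} holds for all $n$. Then fix $n$ so large that
\[
\frac{\lambda\tau_V}{\eta a}
=\frac\lambda\eta\cdot\frac{3\tau_V\tau_{K^*}\nu_{m^*}}{\gamma}\ge1.
\]
All remaining hypotheses are upper bounds on $\eta$ and $\lambda$, and they
hold for sufficiently small $\eta<1$. Yet $\upsilon\ge(1-\eta/2)(1+\eta)>1$.

\end{document}
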